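# Verifying first-order optimality of a shape under a non-smooth PDE constraint: coNP-hardness and an ETH-tight bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a planar shape optimization problem of tracking type governed by $-\Delta y+\max\{0,y\}=f$. We ask whether its known necessary conditions can be completed to a tractable system equivalent to first-order optimality. We construct bounded, piecewise polynomial data for which a fixed disc satisfies the adjoint equation, the Clarke inclusion and the Hadamard boundary identity, with explicit multipliers. It is nevertheless coNP-hard to decide whether this disc is the unique optimal shape or admits a direction of descent. On this class of data, the steepest descent slope can be computed to accuracy $\varepsilon$ in time $\exp(O(\log^2(1/\varepsilon)))$ times a polynomial in the input size. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. Under the nondeterministic ETH, the lower bound persists when arbitrary multipliers are supplied for free.

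**Key words.** Shape optimization, non-smooth PDEs, strong stationarity, computational complexity, nodal curves

## 1. Introduction

This paper establishes a limit to what optimality systems can achieve for the non-smooth design problem

$$
\left.\begin{aligned}
\min_{\Omega\in\mathcal O}\quad & J(\Omega):=\int_E (y_\Omega-y_d)^2\,dx+\alpha|\Omega|,\\
\text{s.t.}\quad & -\Delta y_\Omega+\beta(y_\Omega)=f\ \text{ in }\Omega,\qquad y_\Omega=0\ \text{ on }\partial\Omega .
\end{aligned}\right\}\tag{$P_\Omega$}
$$

Here $D\subset\mathbb R^2$ is a holdall domain and $E$ is an observation set. The class $\mathcal O$ consists of the $C^2$ domains with $E\subset\Omega$ and $\overline\Omega\subset D$, with any number of holes. We work with the simplest non-smooth nonlinearity, $\beta=\max\{0,\cdot\}$.

Betz [3] studied optimal shapes $\Omega^\star\supset\overline E$ of $(P_\Omega)$ for a large class of functions $\beta$. Under sign and regularity hypotheses, [3] provides for the optimal state $\bar y$ the relations

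$$
-\Delta p+\zeta p=2\chi_E(\bar y-y_d)\ \text{ in }\Omega^\star,\qquad p=0\ \text{ on }\partial\Omega^\star, \tag{1.1a}
$$

$$
\zeta\in[\beta_-'(\bar y),\beta_+'(\bar y)]\quad\text{a.e. in }\Omega^\star, \tag{1.1b}
$$

together with a gradient inclusion on the boundary. The closing remarks there propose replacing that inclusion by the Hadamard identity

$$
\alpha+\partial_n\bar y\,\partial_np=0\quad\text{on }\partial\Omega^\star. \tag{1.1c}
$$

The derivation passes to the limit in control problems posed on $D$ [1]. Under further assumptions, those problems have a *strongly stationary* optimality system [2], that is, one equivalent to the non-negativity of all directional derivatives. The same holds for distributed control of our state equation [6]. In both cases it suffices to add the condition $p\le0$ on the set where the state sits at the kink. Directional derivatives for $(P_\Omega)$ have since been computed in [4]. It is therefore natural to look for conditions which make (1.1) equivalent to their non-negativity.

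We show that, under standard complexity hypotheses, no such conditions can be checked at a cost comparable to solving the state equation. We fix $D$, $E$, $\alpha$ and a disc $\Omega^\star$. Only $f$ and $y_d$ vary, within a class of uniformly bounded, piecewise polynomial functions for which (1.1) holds with explicit $\bar y,p,\zeta$. For this class, Theorem 5.2 and Corollary 5.3 give the following.

- It is coNP-hard to tell whether $\Omega^\star$ is the unique optimal shape or is not even stationary.
- The steepest descent slope at $\Omega^\star$ can be computed to accuracy $\varepsilon$ in time $\exp(O(\log^2(1/\varepsilon)))$ times a polynomial in the input size. Under ETH, the order of this exponent cannot be lowered.
- Under the nondeterministic ETH, no necessary condition verifiable in time polynomial in $1/\varepsilon$ and the input size excludes descent at rate $\varepsilon$, whatever multipliers it involves.

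The hard states sit at the kink on a set of positive measure. Our data are not subject to the sign hypothesis of [3]; we verify (1.1) directly.

We comment on related work. Strong stationarity can fail in the control of the obstacle problem with control constraints [17]. A counterexample of this kind excludes one particular system, whereas a complexity bound applies to all of them. In finite dimensions, testing local optimality is hard [12], and so is testing first-order optimality of piecewise affine functions [13, 16]. Those reductions are free to choose the dimension and the linear maps. Here the differential operator is fixed and planar, and a boundary variation reaches the non-smooth term only through its harmonic extension. At accuracy $\varepsilon$, only $O(\log(1/\varepsilon))$ Fourier modes matter, each with $O(\log(1/\varepsilon))$ bits. This is the classical entropy count for analytic functions [11], and it yields our upper bound. The lower bound requires putting a fixed proportion of these bits to use. We know of no earlier complexity lower bound for first-order optimality in non-smooth shape optimization.

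Section 2 introduces the data and expands $J$ exactly around $\Omega^\star$, for competitors of any topology. Section 3 encodes a formula with $n$ variables in an integer-valued polynomial of degree $O(\sqrt n)$ whose values have $O(\sqrt n)$ bits. Section 4 represents such polynomials by nodal curves of harmonic functions. Section 5 returns to $(P_\Omega)$ and contains the main results.

## 2. Standing assumptions and preparatory results

We write $B_r$ for the open disc of radius $r$ about the origin, and $C$ for absolute constants.

**Assumption 2.1 (The fixed data).** We take $D=B_6$, $E=B_2$, $R=2e$, $\Omega^\star=B_R$, $\alpha=R^{-2}$ and $\beta(y)=y^+$.

For a subdomain $\Omega\subset D$, let $G_\Omega$ denote both the inverse of the Dirichlet operator $-\Delta$ and its kernel. The maximum principle gives

$$
0\le G_\Omega(x,x')\le \frac1{2\pi}\log\frac{12}{|x-x'|}. \tag{2.1}
$$

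Put $u_\Omega:=-\frac12G_\Omega\chi_E$. Let $u_\star$ equal $(|x|^2-12)/8$ on $E$ and $\log(|x|/R)$ outside $E$. Then $\Delta u_\star=\frac12\chi_E$ in $\mathbb R^2$, and $u_\star=u_{\Omega^\star}$ in $\Omega^\star$.

A function is *elementary* if it is a finite sum of terms
$$P(|x-\xi|^2)\,\chi_{\{q_1\le|x-\xi|^2<q_2\}},$$
where $P$ is a polynomial of degree at most four and all parameters are rational.

**Definition 2.2 (Instances).** An instance is a triple $\mathcal I=(K,\bar y,a)$ with the following properties.

1. $K\subset B_{3/4}$ is a finite union of closed discs and annuli with rational centres and rational squared radii.
2. $\bar y$ and $a$ are elementary on $E$, both $\bar y-u_\star$ and $a$ belong to $H_0^2(E)$, and $|\Delta\bar y|,|\Delta a|\le C_0$.
3. $\bar y=0$ on $K$ and $\bar y<0$ on $E\setminus K$.

Here $C_0$ is a sufficiently large absolute constant. The bit length of the instance is denoted by $|\mathcal I|$. Its data in $(P_\Omega)$ are

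$$
f:=-\chi_E\Delta\bar y,\qquad y_d:=\bar y-\tfrac12\Delta(\bar y+a)+\tfrac14\chi_Ka. \tag{2.2}
$$

These data are piecewise polynomial and uniformly bounded. Outside $E$ we set $\bar y=u_\star$ and $a=0$.

**Lemma 2.3 (The optimality system).** *For every instance, $\bar y$ is the state on $\Omega^\star$, and (1.1) holds with $p=-\bar y-a$ and $\zeta=\frac12\chi_K$.*

*Proof.* Since $\bar y\le0$ in $\Omega^\star$, we have $\beta(\bar y)=0$. The state equation and (1.1a) now follow from (2.2), and (1.1b) follows from property 3. On $\partial\Omega^\star$ we have $\partial_n\bar y=-\partial_np=1/R$, which is (1.1c). ∎

**Proposition 2.4 (Exact expansion).** *Let $\Omega\in\mathcal O$ and $\nu:=y_\Omega^+$, and put $w:=y_\Omega-\bar y$ on $E$. Then $\nu=0$ outside $E$, and*

$$
w=u_\Omega-u_\star-G_\Omega\nu,\qquad \Delta w=\nu\quad\text{in }E. \tag{2.3}
$$

*Define*
$$
\mathcal B(\Omega):=\alpha|\Omega|+\frac12\int_Eu_\Omega,\qquad
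W(\Omega):=\int_{E\setminus K}a\nu+\frac12\int_Ka|w| .
$$
*Then*

$$
J(\Omega)-J(\Omega^\star)=\mathcal B(\Omega)-\mathcal B(\Omega^\star)+\int_E\big(w^2+\nu^2+\nu\,G_\Omega\nu\big)+W(\Omega). \tag{2.4}
$$

*If $W\ge0$ on $\mathcal O$, then $\Omega^\star$ is the unique optimal shape.*

*Proof.* Let $\phi:=\bar y-u_\star$. The state equation reads $y_\Omega=u_\Omega+\phi-G_\Omega\nu$. This gives (2.3), and it shows that $y_\Omega\le0$ outside $E$.

On $E$ we have $2(\bar y-y_d)=\frac12+\Delta(\phi+a)-\frac12\chi_Ka$. Since $\phi+a\in H_0^2(E)$, Green's formula yields
$$
J(\Omega)-J(\Omega^\star)=\alpha(|\Omega|-|\Omega^\star|)+\int_Ew^2+\frac12\int_Ew+\int_E(\phi+a)\nu-\frac12\int_Kaw .
$$
By (2.3) and the symmetry of $G_\Omega$,
$$
\frac12\int_Ew=\frac12\int_E(u_\Omega-u_\star)+\int_Eu_\Omega\nu .
$$
Moreover, $(u_\Omega+\phi)\nu=\nu^2+\nu G_\Omega\nu$, and on $K$ we have $\nu-w/2=|w|/2$. This proves (2.4).

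Next, $\frac12\int_Eu_\Omega$ is the minimum of $\int|\nabla u|^2+\int_Eu$ over $H_0^1(\Omega)$. Let $|\Omega|=\pi\varrho^2$. Applying the Pólya–Szegő and Hardy–Littlewood inequalities to $-u_\Omega$ gives $\mathcal B(\Omega)\ge\mathcal B(B_\varrho)$. Since $u_{B_\varrho}=u_\star-\log(\varrho/R)$,
$$
\mathcal B(B_\varrho)-\mathcal B(\Omega^\star)=\pi\Big(\frac{\varrho^2}{R^2}-1-\log\frac{\varrho^2}{R^2}\Big)\ge0 .
$$

Suppose that $W(\Omega)\ge0$ and $J(\Omega)\le J(\Omega^\star)$. Then (2.4) forces $w=\nu=0$. The function $u_\Omega-u_\star$ is harmonic in $\Omega$ and vanishes on $E$, so it vanishes identically. Thus $u_\star<0$ in $\Omega$ and $u_\star=0$ on $\partial\Omega$, which means that $\Omega=\Omega^\star$. ∎

We use functional variations, as in [3, 4]. Fix $\bar g\in C^\infty(\overline D)$ with $\bar g=u_\star$ outside $E$ and $\bar g\le-1$ on $E$. For $h\in C^2(\overline D)$ and small $t>0$, the set $\Omega_{\bar g+th}:=\{\bar g+th<0\}$ belongs to $\mathcal O$. It is also admissible in the sense of [3]. Define
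$$
J'(h):=\lim_{t\searrow0}\frac{J(\Omega_{\bar g+th})-J(\Omega^\star)}t,\qquad
\mathfrak s(\mathcal I):=\inf\Big\{J'(h):\frac1{2\pi R}\int_{\partial\Omega^\star}h^2\le1\Big\}.
$$
The disc is *stationary* if $J'(h)\ge0$ for all $h$, or equivalently if $\mathfrak s(\mathcal I)=0$.

Directional differentiability is treated in general in [4]. We derive the formula needed here from (2.4).

**Lemma 2.5 (The directional derivative).** *Let $v$ be the harmonic extension of $h|_{\partial\Omega^\star}$ to $\Omega^\star$. Then*

$$
J'(h)=\frac12\int_Ka|w_h|,\qquad\text{where}\quad w_h=v-G_{\Omega^\star}(\chi_Kw_h^+). \tag{2.5}
$$

*Proof.* The equation for $w_h$ is a fixed point equation for a contraction in the supremum norm, because

$$
\|G_{\Omega^\star}\chi_{B_{4/5}}\|_\infty=\tfrac4{25}+\tfrac8{25}\log\tfrac{5e}2<\tfrac45 . \tag{2.6}
$$

Write $\Omega_t:=\Omega_{\bar g+th}$. The function $v_t:=(u_{\Omega_t}-u_\star)/t$ is harmonic in $\Omega_t$ and equals $h$ on $\partial\Omega_t$. Approximating $h|_{\partial\Omega^\star}$ by harmonic polynomials and using the maximum principle, we get $v_t\to v$ uniformly on $E$.

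The curve $\partial\Omega_t$ is given by $|x|=R\exp(-th(x))$. Hence $|\Omega_t|=|\Omega^\star|-2\pi R^2t\,v(0)+O(t^2)$, and

$$
\mathcal B(\Omega_t)-\mathcal B(\Omega^\star)=2\pi t\,(v_t(0)-v(0))+O(t^2). \tag{2.7}
$$

The constant in the error term depends only on $\|h\|_{C^1}$.

Let $w_t,\nu_t$ be the functions of Proposition 2.4 for $\Omega_t$. By (2.3), $0\le\nu_t\le(\bar y+tv_t)^+$. Thus $\nu_t/t$ is bounded and tends to zero pointwise outside $K$. Also $G_{\Omega_t}-G_{\Omega^\star}\to0$ uniformly on $E\times E$, by comparison with discs. Therefore
$$w_t/t=v-G_{\Omega^\star}\big(\chi_K(w_t/t)^+\big)+o(1)$$
uniformly on $E$, and (2.6) gives $w_t/t\to w_h$. It remains to divide (2.4) by $t$ and let $t\searrow0$. ∎

Finally, we recall the complexity hypotheses. ETH asserts that, for some $\eta>0$, satisfiability of 3-CNF formulas in $n$ variables cannot be decided in deterministic time $O(2^{\eta n})$ [10]. The *nondeterministic ETH* asserts the same for recognizing unsatisfiable formulas in nondeterministic time, cf. [5].

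Call a formula *sparse* if each clause has at most three literals and each variable occurs in at most three clauses. Both hypotheses are unchanged if only sparse formulas are considered. Indeed, for every $\eta>0$ the sparsification lemma [10] writes a 3-CNF formula, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ such formulas with $O_\eta(n)$ clauses each. One then replaces the occurrences of each variable by copies linked by a cycle of implications.

## 3. Polynomials with values in prescribed lists

**Definition 3.1.** A *list system* is a tuple $(A_0,\dots,A_M)$ of finite non-empty sets of integers. It is *$d$-solvable* if some real polynomial $F$ of degree at most $d$ satisfies $F(j)\in A_j$ for $j=0,\dots,M$.

Let $\mathcal D$ be the forward difference operator. If $\deg F\le d$, Newton's formula reads

$$
F(z)=\sum_{i=0}^d\mathcal D^iF(0)\binom zi,\qquad |\mathcal D^iF(0)|\le2^i\max_{0\le j\le i}|F(j)| . \tag{3.1}
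$$

If $F(0),\dots,F(d)$ are integers, then $F$ is integer-valued and $d!\,F\in\mathbb Z[z]$. In this case

$$
F(j+q)\equiv F(j)\pmod q\qquad\text{for all }j\in\mathbb Z\text{ and all primes }q>d. \tag{3.2}
$$

The first reduction is in the spirit of the subset sum reduction for polynomial reconstruction in [8].

**Lemma 3.2.** *Let $n_0,\dots,n_M$ be positive integers, and put $A_j:=\{\pm\, j!\,(M-j)!\,n_j\}$. This system is $(M-1)$-solvable if and only if $\sum_j\pm n_j=0$ for some choice of signs.*

*Proof.* Numbers $\lambda_0,\dots,\lambda_M$ are the values of a polynomial of degree less than $M$ exactly when $\sum_j(-1)^j\binom Mj\lambda_j=0$. ∎

This reduction stores one bit per list. For the sharp bound we must store about $M$ bits per list, and we use (3.2) to move them between lists.

### 3.1. Paths with prime steps

Let $X:=\mathbb Z\cap[0,m)$ and $Z:=\mathbb Z\cap[3m,4m)$. Join $x\in X$ to $z\in Z$ by an edge if $z-x$ is prime. All primes that occur lie in $(2m,4m)$.

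Put $c_0:=2^{-15}$. Let $X_0$ consist of the even integers in $[0,c_0m)$, and $Z_0$ of the odd integers in $[3m,3m+c_0m)$.

**Lemma 3.3.** *For all sufficiently large $m$, one can compute in time $m^{O(1)}$ a path with three edges from each $r\in X_0$ to each $s\in Z_0$, such that no edge lies on more than $\log_8m$ of these paths.*

*Proof.* We use a variant of Vinogradov's three primes theorem. It is the case of [9, Cor. 1.7] for the three forms displayed below. With $\Lambda$ the von Mangoldt function, uniformly in $r\in X$ and $s\in Z$,
$$
\sum_{x\in X,\,z\in Z}\Lambda(z-r)\Lambda(z-x)\Lambda(s-x)=\mathfrak S\,m^2+o(m^2),
$$
where
$$
\mathfrak S=\prod_{q\,\nmid\, s-r}\big(1+(q-1)^{-3}\big)\prod_{q\,\mid\, s-r}\big(1-(q-1)^{-2}\big).
$$
For odd $s-r$ we have $\mathfrak S\ge2\prod_{l\ge2}(1-l^{-2})=1$. Proper prime powers, and the cases $x=r$ or $z=s$, contribute $o(m^2)$. So each pair in $X_0\times Z_0$ is joined by at least $m^2/(2\log^3m)$ paths with three edges. Choose one uniformly at random, independently for each pair.

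By the prime number theorem, a vertex has at most $5m/\log m$ neighbours, and at most $2c_0m/\log m$ of them lie in $X_0\cup Z_0$. Fix an edge $e$ and its position on a path. Two vertices remain to be chosen, and at least one of them must lie in $X_0\cup Z_0$. Summing over the three positions, $e$ lies on at most $30c_0m^2/\log^2m$ candidate paths.

The number $L_e$ of chosen paths through $e$ therefore has mean at most $60c_0\log m$. By independence,
$$
\mathbb E\sum_e512^{L_e}\le m^2\exp(511\cdot60\,c_0\log m)\le m^3 .
$$
Following [15], fix the paths one at a time without increasing the conditional expectation of this sum. That expectation is a sum of explicit products of rationals, so the procedure takes polynomial time. At the end, $512^{L_e}\le m^3$ for every $e$. ∎

### 3.2. Encoding a formula

The grouping step below is of the kind used in [7].

**Proposition 3.4.** *From a sparse formula in $n$ variables one can compute, in time $2^{O(\sqrt n)}$, an integer $m=O(\sqrt n)$ and a list system with $M=4m$ and $A_j\subset[-2^{13m},2^{13m}]$, such that:*

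*(i) if the formula is satisfiable, the system is $m$-solvable;*

*(ii) if the system is $2m$-solvable, the formula is satisfiable.*

*Proof.* (I) *Construction.* Let $l:=\lceil\sqrt n\rceil$. Split the variables into at most $l$ groups of size at most $l$. Each group meets at most $3l$ clauses. Greedily colour the clauses with $9l$ colours so that clauses meeting a common group receive different colours.

Choose $m=O(\sqrt n)$ so large that Lemma 3.3 applies and $|X_0|,|Z_0|\ge9l$. Identify the groups with distinct vertices of $X_0$, and the colours with distinct vertices of $Z_0$.

At most one clause of colour $s$ meets the group $r$. If there is one, we keep the path from $r$ to $s$. It will carry one octal digit, which records the values of the at most three variables shared by that clause and that group. All other paths are discarded.

Order the paths through each edge. At a vertex $j$, an integer $\lambda$ is read as follows. For an edge $\{x,z\}$ incident to $j$, take the least non-negative residue of $\lambda$ modulo $z-x$. Its $i$-th lowest octal digit is assigned to the $i$-th path through this edge.

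Let $A_j$ consist of the integers $|\lambda|\le2^{13m}$ whose reading has these properties:

- (a) every path with $j$ as an inner vertex has the same digit on its two edges at $j$;
- (b) if $j$ is a group, the digits of the paths starting at $j$ agree with one assignment of its variables;
- (c) if $j$ is a colour, the digits of the paths ending at $j$ satisfy all clauses of that colour.

For $j\notin X\cup Z$ only the bound on $|\lambda|$ is imposed. The lists can be enumerated in time $2^{O(m)}$.

(II) *Proof of (i).* A satisfying assignment determines a digit for each path. By Lemma 3.3, the digits on an edge form a number less than $m$, and hence a valid residue. Distinct edges at $x\in X$ have distinct primes. The Chinese remainder theorem gives an integer $\lambda_x$ with all these residues and
$$0\le\lambda_x<\prod_{q\le4m}q\le2^{8m}.$$

Let $F$ be the polynomial of degree less than $m$ with $F(x)=\lambda_x$ on $X$. By (3.1), $|F(j)|\le2^{9m}2^{4m}$ for $0\le j\le4m$. By (3.2), $F(z)$ has the intended residue on each edge at $z\in Z$. Thus $F(j)\in A_j$ for all $j$.

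In particular, a list can be empty only if the formula is unsatisfiable. In that case we output $A_0=\{1\}$ and $A_1=\dots=A_M=\{0\}$ instead, a system which is not $2m$-solvable.

(III) *Proof of (ii).* Let $\deg F\le2m$ and $F(j)\in A_j$ for all $j$. By (3.2), the two ends of each edge read the same digits on it. By (a), the digit is constant along each path. By (c), the assignments from (b) together satisfy the formula. ∎

## 4. Nodal curves of harmonic functions through prescribed points

Formula (2.5) involves only weighted absolute values of the linearized state. We now express the solvability of a list system through such values of a harmonic function.

**Lemma 4.1 (Locating a zero).** *Let $S=\{s_1<\dots<s_l\}\subset[-T/2,T/2]$ and $\theta:=(s_l-s_1)/(2T)$. For a function $\ell$ of one variable, put*
$$
\Pi(\ell):=\sum_{i=1}^l|\ell(s_i)|-\sum_{i=1}^{l-1}\Big|\ell\Big(\frac{s_i+s_{i+1}}2\Big)\Big|-\frac\theta2\big(|\ell(T)|+|\ell(-T)|\big).
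$$
*The absolute values of the coefficients sum to at most $2l$, and $\Pi(\ell)\ge0$ for every affine $\ell$. If $\ell(s)=c\,(s-s_*)$, then*
$$
\tfrac12|c|\operatorname{dist}(s_*,S)\le\Pi(\ell)\le|c|\operatorname{dist}(s_*,S).
$$

*Proof.* We have $\theta\le1/2$, which settles the coefficient bound and the case of constant $\ell$. By homogeneity, let $c=1$. The difference of the two sums equals $\operatorname{dist}(s_*,S)+\theta T$. Indeed, both expressions are continuous and piecewise affine in $s_*$, have the same slopes, and agree at $s_*=s_1$. The last term equals $-\theta\max\{T,|s_*|\}$. Hence
$$\Pi(\ell)=\operatorname{dist}(s_*,S)-\theta(|s_*|-T)^+.$$
The claim follows from $(|s_*|-T)^+\le\operatorname{dist}(s_*,S)$. ∎

For $v$ harmonic in $B_1$, let $\|v\|_\circ$ be the mean of $|v|$ over $\partial B_{1/2}$. Write $v=\operatorname{Re}\sum_lv_l(x_1+ix_2)^l$ with $v_0$ real. Then $|v_0|\le\|v\|_\circ$ and $|v_l|\le2^{l+1}\|v\|_\circ$. So $v$ extends holomorphically to complex $x_1,x_2$ of modulus at most $1/8$, where $|v|\le3\|v\|_\circ$. Cauchy's estimates give

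$$
|\partial_iv|,\ |\partial_i\partial_jv|\le2^{11}\|v\|_\circ\qquad\text{for complex }|x_1|,|x_2|\le\tfrac1{16}. \tag{4.1}
$$

**Proposition 4.2.** *Let $(A_0,\dots,A_M)$ be a list system, let $1\le d\le d'<M$, and put $k:=d'+1$. Let $Q$ be an integer with $Q\ge2^{20M}$, $Q\ge\sum_j|A_j|$ and $A_j\subset[-Q,Q]$ for all $j$.*

*In time polynomial in $\sum_j|A_j|$ and $\log Q$ one can compute a rational number $\tau$, rational points $\xi_1,\dots,\xi_N\in B_{1/32}$ and rational weights $\kappa_1,\dots,\kappa_N$ with*
$$
Q^{-7-8d/(k-d)}\le\tau\le Q^{-6},\qquad|\xi_i-\xi_j|\ge\tfrac\tau2\ \ (i\ne j),\qquad\sum_i|\kappa_i|\le\tau^{-2},
$$
*such that $\Psi(v):=\|v\|_\circ+\sum_i\kappa_i|v(\xi_i)|$ has the following properties.*

*(i) If the system is $d$-solvable, then $\Psi(v)\le-\frac12$ for a harmonic polynomial $v$ with $|v|\le7$ and $|\nabla v|\le2$ on $\overline D$.*

*(ii) If it is not $d'$-solvable, then $\Psi(v)\ge\frac14\|v\|_\circ$ for every $v$ harmonic in $B_1$.*

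*Proof.* (I) *Construction.* Set
$$
\rho:=\lceil Q^{8/(k-d)}\rceil^{-1},\qquad\delta:=\rho/M,\qquad\tau:=\rho^dQ^{-6},\qquad T:=2\tau Q .
$$
Then $\rho\le2^{-160}$ and $\tau\le\delta$, and $\tau$ satisfies the stated bounds. Let $\Pi_j$ be the functional of Lemma 4.1 for $S=\tau A_j$, and define

$$
\Psi(v):=\|v\|_\circ-Q\big(|v(0,1/Q)|-|v(0,0)|\big)+\frac{Q^2}\tau\sum_{j=0}^M\Pi_j\big(v(j\delta,\cdot)\big). \tag{4.2}
$$

All evaluation points lie in $B_{1/32}\cap(\delta\mathbb Z\times\frac\tau2\mathbb Z)$. After merging coinciding points, $\Psi$ has the required form, with $\sum|\kappa_i|\le2Q+2Q^3/\tau\le\tau^{-2}$.

Let $\ell_j(s):=v(j\delta,0)+s\,\partial_2v(j\delta,0)$. By Taylor's formula and (4.1),

$$
\frac{Q^2}\tau\sum_j\big|\Pi_j(v(j\delta,\cdot))-\Pi_j(\ell_j)\big|\le\frac{Q^2}\tau\cdot2Q\cdot2^{10}T^2\|v\|_\circ\le2^{-7}\|v\|_\circ . \tag{4.3}
$$

(II) *Proof of (i).* Let $\deg F\le d$ and $F(j)\in A_j$ for all $j$. For complex $|z|\le7$ and $i\le d$ we have $\big|\binom{z/\delta}i\big|\le(8M/\rho)^i/i!$. So (3.1) gives
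$$
\tau|F(z/\delta)|\le\tau Q\rho^{-d}e^{16M}\le Q^{-3}.
$$
Put $v(x):=x_2-\tau\operatorname{Re}F((x_1+ix_2)/\delta)$. The bounds on $\overline D$ follow from the last inequality and Cauchy's estimate. Moreover, $\|v\|_\circ\le1/\pi+Q^{-3}\le1/3$.

Since $F$ is real, $\ell_j(s)=s-\tau F(j)$, so $\Pi_j(\ell_j)=0$. By (4.3),
$$
\Psi(v)\le\tfrac13(1+2^{-7})-(1-2Q^{-2})\le-\tfrac12 .
$$

(III) *Proof of (ii).* Suppose that $\|v\|_\circ=1$ and $\Psi(v)<1/4$. We show that the system is $d'$-solvable. By (4.1),
$$Q\big(|v(0,1/Q)|-|v(0,0)|\big)\le|\partial_2v(0)|+2^{10}/Q.$$
Together with (4.3), this yields

$$
\frac12+\frac{Q^2}\tau\sum_j\Pi_j(\ell_j)\le|\partial_2v(0)|\le2^{11}. \tag{4.4}
$$

All $\Pi_j(\ell_j)$ are non-negative, so $|\partial_2v(0)|\ge1/2$. By (4.1), $|\partial_2v(z,0)|\ge1/4$ for complex $|z|\le2^{-14}$. On this disc, the linearized height of the nodal curve,
$$\gamma(z):=-\frac{v(z,0)}{\partial_2v(z,0)},$$
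is holomorphic and bounded by $12$.

The zero of $\ell_j$ is $\gamma(j\delta)$. Lemma 4.1 and (4.4) provide $\lambda_j\in A_j$ with
$$|\lambda_j-\gamma(j\delta)/\tau|\le2^{14}Q^{-2}\le Q^{-1}.$$

We now use the finite difference argument from Pólya's theory of integer-valued entire functions [14]. On $[0,\rho]$, Cauchy's estimate and $k!\le M^k$ give
$$\delta^k|\gamma^{(k)}|\le12\cdot2^{15k}\rho^k\le Q\rho^k.$$
Hence, for $0\le j\le M-k$,
$$
|\mathcal D^k\lambda_j|\le\frac{2^k}Q+\frac{Q\rho^k}\tau=\frac{2^k}Q+Q^7\rho^{k-d}\le\frac{2^k+1}Q<1 .
$$
These differences are integers, so they vanish. Thus the $\lambda_j$ are the values of a polynomial of degree at most $k-1=d'$. ∎

## 5. Passage to the shape optimization problem

For an instance $\mathcal I$ and $\varepsilon>0$, consider two alternatives.

- **(O)** The disc $\Omega^\star$ is the unique optimal shape of $(P_\Omega)$.
- **(D$_\varepsilon$)** There is a harmonic polynomial $h$ with $|h|\le1$ on $\overline D$ such that, for all $t\in(0,\varepsilon]$, the set $\Omega_{\bar g+th}$ is admissible and $J(\Omega_{\bar g+th})\le J(\Omega^\star)-\varepsilon t$.

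The first implies $\mathfrak s(\mathcal I)=0$, and the second implies $\mathfrak s(\mathcal I)\le-\varepsilon$. By Lemma 2.3, system (1.1) holds in both cases.

**Proposition 5.1 (Realization).** *In the setting of Proposition 4.2, let $Q$ exceed a suitable absolute constant, and put $\varepsilon:=\tau^{20}$. In time polynomial in $\sum_j|A_j|$ and $\log Q$ one can compute an instance that satisfies (D$_\varepsilon$) if the list system is $d$-solvable, and (O) if it is not $d'$-solvable.*

*Proof.* Since $\tau\le Q^{-6}$, we may assume that $\tau$ is smaller than any fixed positive constant.

(I) *Construction.* Let $\sigma:=\tau^4$, and put
$$
s_0(x):=\frac{|x|^2-\frac14-2\sigma}\sigma,\qquad s_i(x):=\frac{|x-\xi_i|^2}{\sigma^2}\quad(1\le i\le N),
$$
$$
K:=\bigcup_{i=0}^N\{|s_i|\le1\},\qquad K':=\bigcup_{i=0}^N\{|s_i|\le2\}.
$$
Each of these sets is a disjoint union of one thin annulus and $N$ small discs. The separation of the points gives $N\le C\tau^{-2}$, so $|K'|\le C\tau^4$.

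Define
$$
b_0:=\frac{15}{16\sigma}\big((1-s_0^2)^+\big)^2,\qquad b_i:=\frac{15}{8\sigma^2}\big((1-s_i^2)^+\big)^2,\qquad b:=b_0+\sum_{i=1}^N\kappa_ib_i .
$$
Each of $b_0,\dots,b_N$ is supported in $K$, has integral $\pi$ and is bounded by $2\sigma^{-2}$. Splitting the integral against (2.1) at distance $\sigma$ gives

$$
G_U|b|\le C\tau^{-2}\log(1/\tau)\le\tau^{-3}\qquad\text{for }U\in\{B_1,\Omega^\star\}. \tag{5.1}
$$

Let $\vartheta$ be the even $C^1$ function equal to $1$ on $[0,1]$, to $(2-s)^2(2s-1)$ on $[1,2]$, and to $0$ on $[2,\infty)$. With $\omega(x):=(|x|^2-1)^+/3$, put $y_0:=-\omega^2(27-19\omega)/8$ on $E$. Then $y_0=0$ on $B_1$ and $y_0\le-\omega^2$. On $\partial E$, both $y_0$ and $u_\star$ have value $-1$ and normal derivative $1/2$. Set
$$
\bar y:=y_0-\sigma^2\Big(\vartheta(|x|^2)-\sum_{i=0}^N\vartheta(s_i)\Big),\qquad a:=\sigma^4\big(\vartheta(|x|^2)+\tau^3b\big).
$$
These functions are elementary and of class $C^1$. Their Laplacians are bounded by an absolute constant, because $|\Delta\vartheta(s_i)|\le C\sigma^{-2}$ and $|\Delta b|\le C\tau^{-2}\sigma^{-4}$. This fixes $C_0$.

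We have $\bar y\le0$ on $E$, with equality exactly on $K$. So $(K,\bar y,a)$ is an instance. Treating $|x|^2\le3/2$ and $|x|^2\ge3/2$ separately, we also obtain

$$
\bar y\le-\sigma^2/2\quad\text{on }E\setminus K'. \tag{5.2}
$$

(II) *Global optimality.* Suppose that the system is not $d'$-solvable. Let $\Omega\in\mathcal O$, with $w,\nu$ as in Proposition 2.4. By (2.3), $v:=w+G_{B_1}\nu$ is harmonic in $B_1$. On $K$ we have $\nu\le|w|$. Using (5.1), we find
$$
\begin{aligned}
2\sigma^{-4}W(\Omega)&\ge\int_{B_1}\nu+\tau^3\int b|w|\\
&\ge\int_{B_1}\nu\,\big(1-\tau^3G_{B_1}|b|\big)+\tau^3\int b|v|\ \ge\ \tau^3\int b|v| .
\end{aligned}
$$
The circular means of the subharmonic function $|v|$ increase with the radius, so $\int b_0|v|\ge\pi\|v\|_\circ$. On the small discs we use (4.1). By Proposition 4.2(ii),
$$
\frac1\pi\int b|v|\ge\Psi(v)-C\sigma\tau^{-2}\|v\|_\circ\ge\big(\tfrac14-C\tau^2\big)\|v\|_\circ\ge0 .
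$$
Thus $W\ge0$ on $\mathcal O$, and Proposition 2.4 gives (O).

(III) *Descent.* Suppose that the system is $d$-solvable, and take $v$ from Proposition 4.2(i). For $0<t\le\varepsilon$, the function $\bar g+tv$ is negative on $\overline E$ and positive on $\partial D$, and its radial derivative is positive in between. Hence $\Omega:=\Omega_{\bar g+tv}$ is admissible.

Since $v$ is harmonic, $u_\Omega=u_\star+tv$. So $w=tv-G_\Omega\nu\le7t$, and (5.2) gives $0\le\nu\le7t\chi_{K'}$. By (2.1) and Hölder's inequality,
$$|w-tv|\le Ct|K'|^{3/4}\le C\tau^3t\quad\text{on }E.$$
Moreover, $\int|b|\le C\tau^{-2}$ and $\int b|v|\le\pi\Psi(v)+C\sigma\tau^{-2}$. It follows that
$$
2\sigma^{-4}W(\Omega)\le Ct|K'|+\tau^3\int b|w|\le\tau^3t\,\big(\pi\Psi(v)+C\tau\big)\le-\tau^3t .
$$
The other terms in (2.4) are at most $Ct^2$. For the difference of the values of $\mathcal B$, this follows from (2.7) with $v_t=v$. Therefore
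$$
J(\Omega)-J(\Omega^\star)\le-\tfrac12\tau^{19}t+C\tau^{20}t\le-7\varepsilon t ,
$$
and (D$_\varepsilon$) holds with $h=v/7$. ∎

We can now state the main result. Its input consists of an instance and a rational $\varepsilon\in(0,1/2)$, both written in binary.

**Theorem 5.2 (Complexity of first-order optimality).** *Under Assumption 2.1, the following hold for the instances of Definition 2.2.*

*(i) It is coNP-hard to recognize (O), even under the promise that (O) or (D$_\varepsilon$) holds. In particular, deciding whether $\Omega^\star$ is stationary is coNP-hard.*

*(ii) If ETH holds, there is $c>0$ such that no deterministic algorithm distinguishes (O) from (D$_\varepsilon$) in time $|\mathcal I|^{O(1)}\exp(c\log^2(1/\varepsilon))$.*

*(iii) The slope $\mathfrak s(\mathcal I)$ can be computed to accuracy $\varepsilon/3$ in deterministic time $|\mathcal I|^{O(1)}\exp(C\log^2(1/\varepsilon))$. This distinguishes (O) from (D$_\varepsilon$).*

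*Proof.* (i) Deciding whether $\sum\pm n_j=0$ is solvable is the NP-complete partition problem, and we may assume $M\ge2$. Apply Lemma 3.2, and then Proposition 5.1 with $d=d'=M-1$. The lists have two elements, and $\log Q$ can be taken polynomial in the input length. So the reduction runs in polynomial time. It produces (D$_\varepsilon$) if a partition exists, and (O) otherwise.

(ii) Given a sparse formula, apply Proposition 3.4. Then apply Proposition 5.1 with $d=m$, $d'=2m$ and $Q=2^{80m}$, where $m$ may be assumed large. We have $\tau\ge Q^{-15}$, so $\log(1/\varepsilon)\le C\sqrt n$. The instance is computed in time $2^{O(\sqrt n)}$. It satisfies (D$_\varepsilon$) if the formula is satisfiable, and (O) otherwise.

An algorithm as in (ii) would therefore decide satisfiability in time $\exp(cC^2n+O(\sqrt n))$. For small $c$, this contradicts ETH.

(iii) It suffices to achieve accuracy $C\varepsilon$ for small $\varepsilon$. By Definition 2.2, $a$ is bounded and Lipschitz with absolute constants. By (2.5) and (2.6), $J'(h)$ is Lipschitz as a function of $v\in L^\infty(B_1)$, again with an absolute constant.

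Write $z=x_1+ix_2$, and expand $v$ in the functions
$$1,\qquad\sqrt2\operatorname{Re}(z/R)^l,\qquad\sqrt2\operatorname{Im}(z/R)^l\qquad(l\ge1).$$
The constraint on $h$ says that the coefficients lie in the unit ball of $\ell^2$. Discard the terms with $l>\log(1/\varepsilon)$, and round the remaining coefficients towards zero to multiples of $\varepsilon$. This preserves the constraint and changes $v$ by at most $C\varepsilon$ on $B_1$. So it suffices to evaluate $J'$ in $\exp(C\log^2(1/\varepsilon))$ directions.

For each direction, $w_h$ is bounded and Lipschitz on $B_1$ with absolute constants. Take a square grid of mesh $\eta:=\varepsilon^2/|\mathcal I|$, and let $S_i$ be the squares whose centres $x^i$ lie in $K$. Their union lies in $B_{4/5}$ and differs from $K$ by a set of measure at most $C|\mathcal I|\eta=C\varepsilon^2$. By (2.6), the right-hand side of
$$
w_i=v(x^i)-\sum_j(G_{\Omega^\star}\chi_{S_j})(x^i)\,w_j^+
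$$
is a contraction in the maximum norm with constant $4/5$. By (2.1) and the Cauchy–Schwarz inequality, the values $w_h(x^i)$ solve this system up to an error $C\varepsilon$.

Hence $O(\log(1/\varepsilon))$ fixed point iterations and the midpoint rule give $J'(h)$ up to $C\varepsilon$. The coefficients of the system are integrals of the explicit Green function of a disc, and they are needed only to accuracy $\varepsilon\eta^2$. Quadrature provides them in time polynomial in $|\mathcal I|/\varepsilon$. Multiplying by the number of directions proves (iii). ∎

An optimality system may involve multipliers that are hard to find but easy to check. To cover this possibility, define a *certificate test* as a nondeterministic algorithm with input $(\mathcal I,\varepsilon)$ and two properties:

- it has an accepting run whenever (O) holds;
- it has no accepting run if $\mathfrak s(\mathcal I)\le-\varepsilon$.

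The first property asks for necessity only at unique global minimizers. The second asks for stationarity only up to $\varepsilon$. The test may guess discretized adjoint states, multipliers, or any other auxiliary data.

**Corollary 5.3 (No tractable equivalent system).** *If a certificate test runs in time polynomial in the length of its input, then $\mathrm{NP}=\mathrm{coNP}$. Under the nondeterministic ETH, there is $c>0$ such that no certificate test runs in time $|\mathcal I|^{O(1)}\exp(c\log^2(1/\varepsilon))$. In particular, none then runs in time polynomial in $|\mathcal I|$ and $1/\varepsilon$.*

*Proof.* Compose the test with the reductions in the proof of Theorem 5.2. The first composition places a coNP-complete problem in NP. The second recognizes unsatisfiable sparse formulas in nondeterministic time $\exp(cC^2n+O(\sqrt n))$. ∎

**Remark 5.4.** The usual sign condition fails without any complexity hypothesis. Take an instance from Proposition 5.1 that satisfies (O), and let $(\tilde p,\tilde\zeta)$ be any solution of (1.1a)–(1.1b). Then $\tilde\zeta=0$ a.e. in $\Omega^\star\setminus K$, and
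$$(-\Delta+\tilde\zeta)(\tilde p-p)=(\zeta-\tilde\zeta)p.$$
The comparison principle, (2.6) and (5.1) give
$$|\tilde p-p|\le\tfrac12G_{\Omega^\star}(\chi_K|a|)\le\sigma^4.$$
The point $(0,1/Q)$ is interior to $K$ and has weight $-Q$ in (4.2). There $p=\sigma^4(\frac{15}8Q\tau^{-5}-1)>\sigma^4$. So $\tilde p>0$ on a subset of $K$ of positive measure, although $\Omega^\star$ is the unique optimal shape.

**Remark 5.5.** We conclude with the scope of the results.

If $K$ is a null set, then $J'\equiv0$ by (2.5). The positive measure of $K$ is thus essential for the first-order statement. The difficulty is not confined to infinitesimal variations, since (D$_\varepsilon$) provides a shape that lowers the cost by $\varepsilon^2$.

The hard targets $y_d$ are discontinuous, so they do not satisfy the standing hypothesis on the data in [3]. Our results concern how far system (1.1) can be strengthened for general data. We make no claim about the subclass defined by that hypothesis. Both $f$ and $y_d$ vary in the construction, and we do not know whether Theorem 5.2(ii) holds with $f$ fixed.
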